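\documentclass[11pt, a4paper]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate, tikz}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\APX}{\mathsf{APX}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\title{Stackelberg Network Pricing is Hard to Approximate:\\ A Short Proof Without PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stackelberg network pricing asks for nonnegative tariffs on designated arcs of a
directed network that extract as much revenue as possible from a user travelling
along a shortest $st$-path. Joret ({\it Networks}, 2011) showed that this problem is
$\APX$-hard, using the PCP theorem and the Hajnal--Szemer\'edi theorem.
This note gives a short proof that needs only the $\NP$-hardness of SAT:
satisfiable formulae yield an optimal revenue of $4$, and unsatisfiable ones at most $3$.
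A variant recovers the known $\NP$-hardness of obtaining any fixed fraction
of the optimum larger than $1/2$.
\end{abstract}

\section{Introduction}

A {\em leader} charges tariffs on some arcs of a network. A {\em follower}, having seen
the tariffs, travels from $s$ to $t$ as cheaply as possible and pays the leader
for those of her arcs that he uses. Finding the most profitable tariffs is the
{\it Stackelberg network pricing} problem:

\begin{center}
\begin{tabular}{rp{0.68\textwidth}}
{\bf INSTANCE:} & a directed graph $D=(V,A)$ with fixed costs $c:A\to\mathbb{R}_{\ge 0}$,
distinct nodes $s$ and $t$, and a set $T\subseteq A$ of {\it tariff arcs};\\[1ex]
{\bf SOLUTION:} & tariffs $d:T\to\mathbb{R}_{\ge 0}$, together with an $st$-path $P$ whose
{\it length} $\sum_{a\in P}c(a)+\sum_{a\in P\cap T}d(a)$ is minimum;\\[1ex]
{\bf OBJECTIVE:} & maximize the {\it revenue} $\sum_{a\in P\cap T}d(a)$.
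\end{tabular}
\end{center}

Since $P$ is part of the solution, ties are broken in favor of the leader.
As usual, some $st$-path is required to avoid $T$, so that the optimal revenue $\OPT$
is finite. An algorithm has {\it ratio} $\rho\le 1$ if it always earns at least
$\rho\cdot\OPT$.

The model is due to Labb\'e, Marcotte, and Savard~\cite{LMS98}.
Roch, Savard, and Marcotte~\cite{RSM05} established that the problem above is $\NP$-hard and
that a ratio of $\Omega(1/\log|T|)$ is achievable in polynomial time.
Joret~\cite{J11} then proved that a ratio of $1-\epsilon$ is $\NP$-hard to achieve for some
$\epsilon>0$. Our aim is to give a simpler proof of his theorem, in the following explicit form.

\begin{theorem}
\label{th-main}
It is $\NP$-hard to distinguish instances of Stackelberg network pricing with $\OPT=4$
from those with $\OPT\le 3$. Hence, for every $\epsilon$ with $0<\epsilon<1/4$,
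approximating the problem within a ratio of $1-\epsilon$ is $\NP$-hard.
\end{theorem}

The same idea gives a short proof of a stronger bound, which is due to
Chalermsook, Laekhanukit, and Nanongkai~\cite{CLN09}.
Briest and Khanna~\cite{BK09} independently obtained a similar result;
see also the joint paper~\cite{BCKLN10}.

\begin{theorem}
\label{th-half}
For every fixed $\epsilon$ with $0<\epsilon\le 1/2$, approximating Stackelberg network pricing
within a ratio of $1/2+\epsilon$ is $\NP$-hard.
\end{theorem}

All the earlier inapproximability proofs that we know for this problem rest on the PCP theorem.
Joret starts from the gap version of 3SAT-5 and uses equitable colorings to order the clauses
so that conflicting ones are far apart. The proofs in~\cite{BK09, CLN09} need parallel repetition
and a decomposition of the follower's path. These reductions need a gap in their input
because each constraint has its own tariff-free bypass, so that giving up one constraint
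costs the leader very little. Our observation is that {\em a single bypass for the whole
formula} is enough to keep the tariffs bounded. Using this bypass costs the leader a constant
fraction of her revenue, and so the reduction creates the gap by itself.
The only outside result that we use is the $\NP$-hardness of SAT~\cite{C71, K72}.

The other ingredients come from earlier work. The chain of clauses, with tariff-free jump arcs
between opposite literals, is from Roch {\it et al.}~\cite{RSM05}.
Making every jump arc span a constant fraction of the revenue is Joret's idea~\cite{J11}.
Chalermsook {\it et al.}~\cite{CLN09} balance the loss from using a jump arc against the loss
from visiting both of its ends, and our proof of Theorem~\ref{th-half} uses their estimate.
Finally, layers of literals are the standard encoding of SAT by paths avoiding forbidden
pairs of nodes, due to Gabow, Maheshwari, and Osterweil~\cite{GMO76}.
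Kolman and Pangr\'ac~\cite{KP09} showed that this problem stays hard when every pair straddles
the middle of the graph, which is the arrangement used for Theorem~\ref{th-main}.

\section{The Proofs}

If $u$ precedes $v$ on a path $P$, we write $P[u,v]$ for the subpath from $u$ to $v$.
In every solution $(d,P)$,
\begin{equation}
\label{eq-short}
\text{if $u$ precedes $v$ on $P$ and $(u,v)\in A-T$, then $P[u,v]$ has length at most $c(u,v)$,}
\end{equation}
since otherwise replacing $P[u,v]$ by the arc $(u,v)$ would shorten $P$.

\begin{proof}[Proof of Theorem~\ref{th-main}]
Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_r$ and clauses $C_1,\dots,C_n$
($n\ge 1$), each clause being a nonempty set of literals. The nodes of $D$ form the
sequence of layers
$$
\{s\},\quad C_1,\ \dots,\ C_n,\quad \{p\},\quad \{q\},\quad
\{x_1,\bar x_1\},\ \dots,\ \{x_r,\bar x_r\},\quad \{t\},
$$
where each occurrence of a literal is a separate node. We call the sets $C_i$
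{\sl clause layers} and the sets $\{x_j,\bar x_j\}$ {\sl variable layers}.
There is a tariff arc of fixed cost $0$ from each node to each node of the next layer.
The arcs outside $T$ are the following (see Figure~\ref{fig-network}):
\begin{itemize}
\item the arc $(s,t)$, of cost $4$;
\item the arcs $(s,p)$ and $(q,t)$, of cost $1$ each;
\item a {\sl jump arc} $(u,v)$ of cost $1$ whenever $u$ is in a clause layer, $v$ is in a
variable layer, and their literals are {\sl opposite}, that is, negations of each other.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth, x=1.6cm, y=0.7cm,
  nd/.style={circle, draw, inner sep=0pt, minimum size=6.5mm}]
\node[nd] (s) at (0,0) {$s$};
\node[nd] (a1) at (1,1) {$x_1$};
\node[nd] (a2) at (1,-1) {$x_2$};
\node[nd] (b1) at (2,1) {$\bar x_1$};
\node[nd] (b2) at (2,-1) {$x_2$};
\node[nd] (p) at (3,0) {$p$};
\node[nd] (q) at (4,0) {$q$};
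\node[nd] (c1) at (5,1) {$x_1$};
\node[nd] (c2) at (5,-1) {$\bar x_1$};
\node[nd] (d1) at (6,1) {$x_2$};
\node[nd] (d2) at (6,-1) {$\bar x_2$};
\node[nd] (t) at (7,0) {$t$};
\foreach \from/\dest in {s/a1,s/a2,a1/b1,a1/b2,a2/b1,a2/b2,b1/p,b2/p,p/q,q/c1,q/c2,c1/d1,c1/d2,c2/d1,c2/d2,d1/t,d2/t}
  {\draw[->, dashed] (\from) -- (\dest);}
\draw[->, thick] (b1) -- node[above] {$1$} (c1);
\draw[->, thick] (s) .. controls (0.4,-3) and (2.6,-3) .. node[below] {$1$} (p);
\draw[->, thick] (q) .. controls (4.4,-3) and (6.6,-3) .. node[below] {$1$} (t);
\draw[->, thick] (s) .. controls (0.2,3.8) and (6.8,3.8) .. node[above] {$4$} (t);
\end{tikzpicture}
\caption{The network for $(x_1\vee x_2)\wedge(\bar x_1\vee x_2)$. The dashed arcs form $T$.
Only one of the four jump arcs is drawn.}
\label{fig-network}
\end{figure}

This instance is built in polynomial time. Because of the arc $(s,t)$, the path in
any solution has length at most $4$; in particular, $\OPT\le 4$.

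\begin{claim}
\label{claim-gap}
\leavevmode
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then $\OPT=4$.
\item If $\varphi$ is unsatisfiable, then $\OPT\le 3$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Fix a satisfying assignment, and call a node {\sl false} if it is a false literal.
Put tariff $4$ on every tariff arc with a false end. Among the other tariff arcs,
put $1$ on those leaving $s$, $2$ on $(p,q)$, $1$ on those entering $t$, and $0$ on the rest.

Only tariff arcs enter a clause layer, and only tariff arcs leave a variable layer.
So an $st$-path through a false node has length at least $4$.
An $st$-path with no false node uses no jump arc, as each jump arc has a false end.
It is therefore either the arc $(s,t)$ or a path through $p$ and $q$ of length $1+2+1$.
Thus no $st$-path is shorter than $4$. Every layer has a node that is not false, and
choosing one in each layer gives a path of tariff arcs whose length and revenue are both $4$.

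(b) Let $(d,P)$ be any solution. If $P$ uses an arc outside $T$, then at least $1$ unit of its
length is fixed cost, and the revenue is at most $4-1=3$.

Otherwise $P$ visits exactly one node in each layer. Declare true the literals that it visits in the
variable layers. This assignment falsifies some clause; let $u$ be the node of $P$ in the
layer of that clause. The literal opposite to $u$ is true, so it is a node $v$ of $P$ in a
variable layer, and $(u,v)$ is a jump arc. The nodes $s,u,p,q,v,t$ occur on $P$ in this order.
Hence the three subpaths
$$
P[s,p],\qquad P[u,v],\qquad P[q,t]
$$
cover all arcs of $P$. By~\eqref{eq-short}, each has length at most $1$.
As tariffs are nonnegative, the revenue is at most $3$.
\end{proof}

By Claim~\ref{claim-gap}, an algorithm with ratio larger than $3/4$ earns more than $3$ exactly when
$\varphi$ is satisfiable. Theorem~\ref{th-main} follows.
\end{proof}

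To widen the gap, we place several copies of the formula in series.

\begin{proof}[Proof of Theorem~\ref{th-half}]
Fix an integer $k>2/\epsilon$. Given a CNF formula $\varphi$ as above, add the clause $\{x,\bar x\}$ for
every variable $x$; this does not affect satisfiability. Let $C_1,\dots,C_n$ be the
resulting clauses, and take the layers
$$
\{s_0\},\quad C_1,\dots,C_n,\quad \{s_1\},\quad C_1,\dots,C_n,\quad \{s_2\},\quad\dots,\quad \{s_k\},
$$
with $s:=s_0$ and $t:=s_k$. The $n$ layers between $s_{i-1}$ and $s_i$ form {\sl block} $i$.
Join consecutive layers by tariff arcs as before. The arcs outside $T$ are the $k$ arcs
$(s_{i-1},s_i)$, of cost $2$ each, and a jump arc of cost $k$ from each literal to each
opposite literal in a later block. Whatever the tariffs, a shortest $st$-path has length at
most $2k$.

Suppose that $\varphi$ is satisfiable, and define false nodes as before.
Put tariff $k$ on every tariff arc with a false end. Among the other tariff arcs, put $2$ on those
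leaving some $s_i$, and $0$ on the rest. An $st$-path through a false node pays at least $k$ to
enter it and at least $k$ to leave it. Any other $st$-path uses no jump arc, so it visits every $s_i$
and has length exactly $2k$. Some of the latter paths use only tariff arcs, so $\OPT=2k$.

Suppose that $\varphi$ is unsatisfiable, and let $(d,P)$ be a solution.
If $P$ uses a jump arc, the revenue is at most $2k-k=k$.
Otherwise $P$ visits every $s_i$. Each subpath $P[s_{i-1},s_i]$ then has length at most $2$
by~\eqref{eq-short}. It is either the arc $(s_{i-1},s_i)$, which earns nothing, or it
{\sl crosses} block $i$, visiting one node in each of its layers.
If at most one block is crossed, the revenue is at most $2$.
If not, let $i<j$ be the first and last blocks crossed.
Declare true the literals that $P$ visits in the added clauses of block $j$.
This assignment falsifies some clause. The node $u$ of $P$ in that clause in block $i$ is thus
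opposite to a node $v$ of $P$ in block $j$, and $(u,v)$ is a jump arc.
The subpaths $P[s_{i-1},s_i]$, $P[u,v]$, and $P[s_{j-1},s_j]$ cover all tariff arcs of $P$,
so by~\eqref{eq-short} the revenue is at most $2+k+2$.

It is therefore $\NP$-hard to distinguish $\OPT=2k$ from $\OPT\le k+4$.
Since $k+4<(1/2+\epsilon)\cdot 2k$, this proves the theorem.
\end{proof}

\end{document}
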